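# Near-Optimal Query Complexity of Transfer Learning for History-Dependent Differential Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history-dependent differential stochastic variational inequality (DSVI) couples an ordinary differential equation with a variational inequality whose operator integrates over the past of a random process. For strongly monotone second stages, Chen, Guo, Guo and Wang showed that systems at Wasserstein distance $\delta\le1$ have trajectories $O(\sqrt\delta)$ apart, and proposed reusing the responses of one system for the other. We determine, up to a factor $\log^4(1/\varepsilon)$, how many online queries are needed to reach an accuracy $\varepsilon\le c\sqrt\delta$. We assume bounded Lipschitz data, a monotonicity inequality that controls the feedback, exact source solutions, and a coupling of the two path laws that can be sampled. The worst case is taken over all dimensions.

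The target state costs $\delta\varepsilon^{-2}$ queries for strongly monotone second stages and $\delta\varepsilon^{-4}$ for cocoercive ones. For merely monotone ones it costs $\varepsilon^{-4}$, as much as without any source, although all three classes obey the same stability estimate. Following the feedback along one Lipschitz path costs $\varepsilon^{-2}$, $\varepsilon^{-4}$ and $\varepsilon^{-6}$, respectively, independently of $\delta$. The bounds interpolate uniformly in the modulus of strong monotonicity. The lower bounds hold against any offline computation that does not see the target and whose output has size subexponential in the dimension.

## 1. Introduction

**Motivating example in health monitoring.** A monitoring service repeatedly fits a response to a patient's recorded history and feeds it into a model of the patient's health state. When a new patient enrolls, the service may substitute responses already computed for similar patients. In the experiments of Chen, Guo, Guo and Wang [1], this cut the online running time from 86 seconds to under one second, while the accuracy fell from 97.9% to 96.6%. Three questions follow. If the substituted responses are not accurate enough, how much work do they still save? How much does it cost to keep a response up to date? Could a more elaborate precomputation, such as a trained surrogate, do better?

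**DSVI.** We use the model of [1], normalized so that the horizon is $[0,1]$ and responses lie in the closed unit ball $\mathbb B\subset\mathbb R^m$. Let $\Xi\subseteq\mathbb R^\ell$ be a Borel set, let $P$ be a probability law on $\Lambda=C([0,1];\Xi)$, and let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex. For $\gamma\in\Lambda$ put

$$
\Psi_{t,\gamma}(x,y)=\int_0^tR(s,\gamma_s,x,y)\,ds+F(t,\gamma_t,x,y).
$$

The state $x$ and the responses $y(t,\gamma)\in\mathcal Y(t,\gamma_t)$ satisfy

$$
\dot x(t)=\Pi_{\mathcal X}\Big(x(t)-\int_\Lambda\Phi\big(t,\gamma_t,x(t),y(t,\gamma)\big)\,P(d\gamma)\Big)-x(t),\qquad x(0)=x_0\in\mathcal X, \tag{1a}
$$

$$
\big\langle\Psi_{t,\gamma}\big(x(t),y(t,\gamma)\big),\,z-y(t,\gamma)\big\rangle\ge0\qquad\text{for all }z\in\mathcal Y(t,\gamma_t). \tag{1b}
$$

We call the value of $\Phi$ at a response the *feedback*. The model extends the differential variational inequalities of [2] and their stochastic versions [3, 4].

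**Well-posedness and stability of the DSVI.** In [1], $R$ is monotone and $F$ is strongly monotone in $y$. Then (1) has a unique solution, and the state is locally $1/2$-Hölder in $P$ for the Wasserstein distance $W_1$. The application in [1], however, has a least-squares term $F$ of low rank. Without strong convexity, [4] gives weak solutions of a model without history when $\mathcal X$ is an interval or an affine space.

We require only that the monotonicity of $\Psi$ control the feedback. Responses may then be nonunique, but the state is unique and the exponent $1/2$ persists. Passivity plays a similar role for complementarity systems [5].

**Complexity of transfer learning.** Suppose that a source system has been solved and that a target lies at distance $\delta$ from it. If $\delta\le c\varepsilon^2$, stability says that the source solution is already $\varepsilon$-accurate for the target. For $\delta\ge C_0\varepsilon^2$, Theorem 3 gives the following numbers of online queries. They hold up to logarithmic factors, under Assumption 1, in the query model of Section 3.1, and in the worst case over all dimensions.

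| Second stage | State, no source | State, source at distance $\delta$ | Feedback along a Lipschitz path, with or without source |
|---|---|---|---|
| Strongly monotone | $\varepsilon^{-2}$ | $\delta\,\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Cocoercive | $\varepsilon^{-4}$ | $\delta\,\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Monotone | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |

Stability therefore does not decide whether transfer is useful. In the first two rows, $\delta$ is the fraction of the work on the state that must be redone, and an entire feedback trajectory costs about as much as a single value computed from scratch. In the last row, neither saving is possible.

**Related methods.** Recent complexity results for a single stochastic or finite-sum monotone problem include [6, 7, 8]. The closest work on sequences of problems is continual finite-sum minimization [9], which treats strongly convex objectives on a fixed set. These papers do not consider closed-loop dynamics or precomputed source systems.

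Our algorithms combine known devices:

- control variates [10], with an expected cocoercivity inequality as in [11];
- multilevel Monte Carlo [12, 13] and its randomized form [14], applied to stochastic iterations as in [15] and recursively as in [16];
- variance reduction along a binary tree, as in [17].

It is also familiar that guarantees for variance reduction depend more severely on the condition number for saddle-point problems than for minimization [18]. Our lower bounds use an adaptive form of Assouad's method as in [19], and an argument against precomputed advice in the tradition of Yao's box problem [20].

In summary, under Assumption 1 this paper

- proves well-posedness of the state and $1/2$-Hölder stability without strong monotonicity;
- gives algorithms for the target state and for the feedback along a Lipschitz path, with query bounds that do not depend on the dimensions;
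- proves that these bounds are optimal up to $\log^4(1/\varepsilon)$ in high dimension, for every modulus $\mu\in[0,1]$ of strong monotonicity, even against precomputations of subexponential size.

**Organization of the paper.** Section 2 treats well-posedness and stability. Section 3 states the main theorem and proves its upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the uniform norm, and $d_H$ the Hausdorff distance. The distance $W_1$ is taken with respect to $\|\cdot\|_\infty$. Positive constants $c,C$ depend only on the number $L$ in Assumption 1 and may change from line to line.

## 2. Well-Posedness and Stability without Strong Monotonicity

Fix $L\ge1$ and $\mu\in[0,1]$. Given $(t,\gamma)$ and two arguments $(x,y),(x',y')\in\mathbb R^n\times\mathbb B$, write $\Delta$ for the difference of the corresponding values, and set

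$$
\mathcal E=\langle\Delta\Psi_{t,\gamma},\Delta y\rangle+L\|\Delta x\|^2 .
$$

**Assumption 1.** Conditions (A1) and (A2) hold. We say that the second stage is *cocoercive* if (A3) holds as well.

- **(A1)** The maps $R,F,\Phi$ are continuous and bounded by $L$ on $[0,1]\times\Xi\times\mathbb R^n\times\mathbb B$. The map $R$ is $L$-Lipschitz in $(\xi,x,y)$, and $F,\Phi$ are $L$-Lipschitz in all arguments. The sets $\mathcal Y(t,\xi)\subseteq\mathbb B$ are nonempty, closed, convex, and $L$-Lipschitz in $(t,\xi)$ for $d_H$.
- **(A2)** For all arguments, $\ \mathcal E\ge\mu\|\Delta y\|^2+L^{-1}\|\Delta\Phi\|^2$.
- **(A3)** For all arguments, $\ L\,\mathcal E\ge\|\Delta F\|^2+\int_0^t\|\Delta R(s,\gamma_s,\cdot,\cdot)\|^2ds$.

Let $\mathcal M_\mu$ be the class of data, in all dimensions, satisfying (A1) and (A2). Let $\mathcal C_\mu\subset\mathcal M_\mu$ be the subclass satisfying (A3). Data given only for $x\in\mathcal X$ can be extended by composing with $\Pi_{\mathcal X}$.

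**Example 1.** Suppose that (A1) holds.

(a) Let $R$ be monotone and $F$ be $m_F$-strongly monotone in $y$, as in [1]. Young's inequality gives

$$
\langle\Delta\Psi,\Delta y\rangle\ge\tfrac12m_F\|\Delta y\|^2-2L^2m_F^{-1}\|\Delta x\|^2 .
$$

After enlarging $L$, the data belong to $\mathcal C_\mu$ with $\mu=\min\{1,m_F/4\}$.

(b) Consider a least-squares second stage of the type used in [1, Section 6]:

$$
R=H^\top(Hy+Nx-c),\qquad F=B^\top(By-x),\qquad \Phi=\Phi_0(t,\xi,x,By).
$$

Here $\mathcal X$ is bounded, $\Phi_0$ is Lipschitz, and the coefficients are bounded functions of $(t,\xi)$. Then

$$
\langle\Delta\Psi,\Delta y\rangle\ge\tfrac12\int_0^t\|H\Delta y\|^2ds+\tfrac12\|B\Delta y\|^2-\tfrac12\big(1+\sup\|N\|^2\big)\|\Delta x\|^2 .
$$

After enlarging $L$, the data belong to $\mathcal C_0$. No rank condition on $H$ or $B$ is needed.

For $\varepsilon\in[0,1/2]$ define the regularized operator $\Psi^\varepsilon_{t,\gamma}(x,y)=\Psi_{t,\gamma}(x,y)+\varepsilon^2y$ and the parameters

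$$
\lambda=\mu+\varepsilon^2,\qquad 
\rho=\begin{cases}1&\text{for the class }\mathcal C_\mu,\\ \lambda&\text{for the class }\mathcal M_\mu.\end{cases} \tag{2}
$$

Both are at most $2$.

A *point* is a quadruple $p=(t,\gamma,x,y)$ with $y\in\mathbb B$. It is *solved* if $y$ solves the variational inequality on $\mathcal Y(t,\gamma_t)$ with operator $\Psi_{t,\gamma}(x,\cdot)$ or $\Psi^\varepsilon_{t,\gamma}(x,\cdot)$. Let $\Phi_p$ and $F_p$ be the values of $\Phi$ and $F$ at $(t,\gamma_t,x,y)$, and let $r_p(s)=\mathbf 1_{\{s\le t\}}R(s,\gamma_s,x,y)$. The formula

$$
D(p,p')^2=\|\Phi_p-\Phi_{p'}\|^2+\lambda\|y-y'\|^2+\rho\|F_p-F_{p'}\|^2+\rho\int_0^1\|r_p-r_{p'}\|^2ds
$$

defines a pseudometric on points. Its last term will control the sampling variance when $p'$ is used to compute at $p$.

**Lemma 1.** *Suppose that Assumption 1 holds, and let $p=(t,\gamma,x,y)$ and $p'=(t',\gamma',x',y')$ be points.*

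*(i) If $(t,\gamma)=(t',\gamma')$, then $D(p,p')^2\le C\big(\mathcal E+\varepsilon^2\|\Delta y\|^2+\|\Delta x\|^2\big)$.*

*(ii) If both points are solved, then*

$$
D(p,p')^2\le C\big(\varepsilon^2+\|x-x'\|^2+|t-t'|+\|\gamma_t-\gamma'_{t'}\|+\|\gamma-\gamma'\|_\infty\big).
$$

*Proof.* (i) Condition (A2) bounds the first two terms of $D^2$. In $\mathcal C_\mu$, condition (A3) bounds the other two. In $\mathcal M_\mu$, they are at most $C\lambda(\|\Delta y\|^2+\|\Delta x\|^2)$ by (A1), and (A2) applies again.

(ii) We start as in [1, Lemma 5]. Put

$$
d=\min\{1,\ |t-t'|+\|\gamma_t-\gamma'_{t'}\|+\|\gamma-\gamma'\|_\infty\}.
$$

By (A1), the two feasible sets are at Hausdorff distance at most $Cd$, and $\|\Psi_{t,\gamma}-\Psi_{t',\gamma'}\|_\infty\le Cd$. Test each variational inequality with the feasible point nearest to the other solution. Since the operators are bounded,

$$
\langle\Psi_{t,\gamma}(x,y),y-y'\rangle\le C(d+\varepsilon^2),\qquad
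\langle\Psi_{t',\gamma'}(x',y'),y'-y\rangle\le C(d+\varepsilon^2).
$$

Adding these inequalities and changing the second operator gives

$$
\langle\Psi_{t,\gamma}(x,y)-\Psi_{t,\gamma}(x',y'),y-y'\rangle\le C(d+\varepsilon^2).
$$

For $p''=(t,\gamma,x',y')$, part (i) now yields $D(p,p'')^2\le C(d+\varepsilon^2+\|x-x'\|^2)$. Also $D(p'',p')^2\le Cd$ by (A1). The triangle inequality finishes the proof. ∎

**Theorem 2.** *Under Assumption 1, system (1) has a solution with measurable responses and $x\in C^1([0,1];\mathcal X)$. The state and the feedback are unique. The states $x^\alpha,x^\beta$ for two inputs $(x_0^\alpha,P^\alpha)$ and $(x_0^\beta,P^\beta)$ satisfy*

$$
\|x^\alpha-x^\beta\|_\infty+\|\dot x^\alpha-\dot x^\beta\|_\infty\le C\big(\|x_0^\alpha-x_0^\beta\|+W_1(P^\alpha,P^\beta)^{1/2}\big). \tag{3}
$$

*Proof.* The second stage has a continuous operator and a compact convex feasible set, so it is solvable. Its solution map has a closed graph and values in $\mathbb B$. It therefore has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem.

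Apply Lemma 1(ii) with $\varepsilon=0$. It shows that all solutions at $(t,\gamma,x)$ give the same feedback $\varphi(t,\gamma,x)$, that $\varphi$ is continuous, and that

$$
\|\varphi(t,\gamma,x)-\varphi(t,\gamma',x')\|\le C\big(\|x-x'\|+\|\gamma-\gamma'\|_\infty^{1/2}\big).
$$

Hence the right-hand side $H(t,x)$ of (1a) is continuous, and Lipschitz in $x$. The Picard–Lindelöf theorem gives a unique state. By variation of constants, $x(t)$ is an average of $x_0$ and of values of $\Pi_{\mathcal X}$, so it lies in $\mathcal X$.

Integrating the last display against couplings and using Jensen's inequality, we get

$$
\|H^\alpha(t,x)-H^\beta(t,x')\|\le C\big(\|x-x'\|+W_1(P^\alpha,P^\beta)^{1/2}\big).
$$

Gronwall's inequality gives (3). ∎

## 3. Transfer Learning beyond the Stability Bound

### 3.1. Query model and main theorem

An *instance at distance* $\delta\in(0,1]$ consists of data $(\mathcal X,R,F,\Phi,\mathcal Y)$, a source $(x_0^\alpha,P^\alpha)$, a target $(x_0^\beta,P^\beta)$, and a coupling $\pi$ of the two laws such that

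$$
\|x_0^\alpha-x_0^\beta\|^2+\int\|\gamma^\alpha-\gamma^\beta\|_\infty\,d\pi\le\delta .
$$

For an optimal coupling, the integral equals $W_1(P^\alpha,P^\beta)$. The instance also contains a *monitored pair* of paths with $\|\bar\gamma^\alpha-\bar\gamma^\beta\|_\infty\le\delta$, where $\bar\gamma^\beta$ is $L$-Lipschitz. The other paths need only be continuous.

A *transfer scheme* is a measurable randomized algorithm. It knows the class, $\varepsilon$, $\delta$, the dimensions and the initial states, and it has three further sources of information.

1. **The source library, free of charge.** For every $t$, the library contains $x^\alpha(t)$ and the mean source feedback $\bar\Phi^\alpha(t)$. For every source path that has been drawn or is monitored, it contains a measurably selected response $y^\alpha(t,\gamma^\alpha)$, together with the feedback and the history integral at that response.
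2. **A precomputed string, free of charge.** The string is an arbitrary measurable function of the data and the source. It cannot depend on the target. Its length is at most $S(\ell+m+n)$ bits, where the scheme may choose any function $S$ with $\log S(d)=o(d)$.
3. **Online queries, at unit cost.** A query may draw a new pair of paths from $\pi$ without reading it. Alternatively, for an available path $\gamma$ and chosen $(s,x,y)$, it returns $\gamma_s$, the values of $R,F,\Phi$ at $(s,\gamma_s,x,y)$, and the projections of one chosen vector each onto $\mathcal Y(s,\gamma_s)$ and $\mathcal X$. Queries may be adaptive.

The string can encode, for example, a trained surrogate or finite-precision solutions for many further sources.

Let $N_{\rm state}$ be the least query budget with which some scheme guarantees

$$
\sup_t\mathbb E\|\hat x(t)-x^\beta(t)\|^2\le\varepsilon^2
$$

on all instances of the class at distance $\delta$. Define $N_{\rm path}$ in the same way for the feedback along the monitored path, that is, for the requirement

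$$
\sup_t\mathbb E\big\|\hat\Phi(t)-\varphi(t,\bar\gamma^\beta,x^\beta(t))\big\|^2\le\varepsilon^2 .
$$

**Theorem 3.** *There are absolute constants $L_0,C_0$ with the following property. Let $L\ge L_0$, $\mu\in[0,1]$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. Consider either class $\mathcal C_\mu$ or $\mathcal M_\mu$, with $\lambda,\rho$ as in (2).*

*(i) If $\delta\le c\varepsilon^2$, then $N_{\rm state}=N_{\rm path}=0$.*

*(ii) If $\delta\ge C_0\varepsilon^2$, then*

$$
c\,\frac{\min\{1,\delta/\rho\}}{\lambda\varepsilon^2}\ \le\ N_{\rm state}\ \le\ C\,\frac{\min\{1,\delta/\rho\}}{\lambda\varepsilon^2}\,\log^4\frac1\varepsilon ,
$$

$$
\frac{c}{\rho\lambda\varepsilon^2}\ \le\ N_{\rm path}\ \le\ \frac{C}{\rho\lambda\varepsilon^2}\,\log^4\frac1\varepsilon .
$$

Thus $\rho$ is the distance within which a source helps to compute the state. The rows of the table in Section 1 are the cases $\mu=1$, $\mathcal C_0$ and $\mathcal M_0$.

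For part (i), output the source solution and apply Theorem 2 and the estimate for $\varphi$ in its proof. Part (ii) follows from Theorems 5, 6 and 9. The algorithms below use no precomputed string. It suffices to prove that their mean square error is at most $C\varepsilon^2$, since rescaling $\varepsilon$ changes $\lambda$ and $\rho$ only by constant factors.

### 3.2. Correcting a reused response

Fix $(t,\gamma,x)$ and write $A=\Psi^\varepsilon_{t,\gamma}(x,\cdot)$ and $p(y)=(t,\gamma,x,y)$. Let $y^*$ be the unique solution for $A$ on $\mathcal Y(t,\gamma_t)$, and let $p^*=p(y^*)$.

An *anchor* is any point $p^0$ together with an estimate $g$ of $\int_0^1r_{p^0}$. Its error is $b=g-\int_0^1r_{p^0}$. For $s$ uniform on $[0,1]$, the vector

$$
\hat A(y)=F_{p(y)}+\varepsilon^2y+g+r_{p(y)}(s)-r_{p^0}(s)
$$

has mean $A(y)+b$ and costs $O(1)$ queries.

A *pass* with parameters $\theta>0$ and $\kappa\ge1$ starts at $y_0\in\mathbb B$. Using fresh samples, it performs $\nu=\lceil\kappa/(\theta\lambda\rho)\rceil$ steps

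$$
y_{i+1}=\Pi_{\mathcal Y(t,\gamma_t)}\big(y_i-\theta\rho\,\hat A(y_i)\big).
$$

It returns $\hat p=p(y_i)$ with $i$ uniform on $\{1,\dots,\nu\}$. An *unanchored pass* replaces $g$ and $r_{p^0}$ by zero, and replaces $\rho$ by $1$ in the step size and in $\nu$.

**Lemma 4.** *Under Assumption 1, there is $\theta_0=\theta_0(L)\in(0,1]$ such that every pass with $\theta\le\theta_0$ satisfies*

$$
\mathbb E\,D(\hat p,p^*)^2\le C\Big(\frac\lambda\kappa\|y_0-y^*\|^2+\theta D(p^0,p^*)^2+\frac{\|b\|^2}\lambda\Big).
$$

*For an unanchored pass, the same bound holds with $D(p^0,p^*)$ replaced by $1$ and $b$ by $0$.*

*Proof.* Put $Q(y)=\langle A(y)-A(y^*),y-y^*\rangle$. By (A2) and Lemma 1(i),

$$
\lambda\|y-y^*\|^2\le Q(y),\qquad D(p(y),p^*)^2\le CQ(y).
$$

The vector $\hat A(y)-A(y^*)$ equals

$$
F_{p(y)}-F_{p^*}+\varepsilon^2(y-y^*)+(r_{p(y)}-r_{p^*})(s)+\Big[(r_{p^*}-r_{p^0})(s)-\int_0^1(r_{p^*}-r_{p^0})\Big]+b .
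$$

Consequently, for some $C_1=C_1(L)\ge1$,

$$
\mathbb E\|\hat A(y)-A(y^*)\|^2\le\frac{C_1}\rho\big(Q(y)+D(p^0,p^*)^2\big)+C_1\|b\|^2. \tag{4}
$$

Set $\eta=\theta\rho$ and $\theta_0=1/(2C_1)$. We have $y^*=\Pi_{\mathcal Y(t,\gamma_t)}(y^*-\eta A(y^*))$, and

$$
2\|b\|\,\|y-y^*\|\le\tfrac12Q(y)+2\|b\|^2/\lambda .
$$

Nonexpansiveness of the projection and (4) therefore give

$$
\mathbb E\|y_{i+1}-y^*\|^2\le\mathbb E\|y_i-y^*\|^2-\eta\,\mathbb EQ(y_i)+C\eta\Big(\theta D(p^0,p^*)^2+\frac{\|b\|^2}\lambda\Big).
$$

Sum over $i=0,\dots,\nu$ and divide by $\eta\nu\ge\kappa/\lambda$. This proves the first claim. For an unanchored pass, $\hat A$ is unbiased and the left side of (4) is at most $C$ by boundedness. The same calculation then applies with $\eta=\theta$. ∎

### 3.3. Transfer of the first-stage trajectory

**Theorem 5.** *Suppose that Assumption 1 holds and $\delta\ge\varepsilon^2$. With the source library, the target state can be computed to accuracy $\varepsilon$ with $C\delta(\rho\lambda\varepsilon^2)^{-1}\log^4(1/\varepsilon)$ queries. Without the library, $C(\lambda\varepsilon^2)^{-1}\log^4(1/\varepsilon)$ queries suffice.*

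*Proof.* We integrate the equation for $e=x^\beta-x^\alpha$. By (3), $\|e\|_\infty+\|\dot e\|_\infty\le C\sqrt\delta$. Let $J$ be the least positive integer with $J^22^{-J}\delta\le\varepsilon^2$. Then

$$
2^J\le2J^2\delta/\varepsilon^2,\qquad J\le C\log(1/\varepsilon).
$$

In the first three steps we fix $(t,x)$ and put $\omega=\delta+\|x-x^\alpha(t)\|^2$.

*Step 1: one pair of paths.* Draw $(\gamma^\alpha,\gamma^\beta)$ from $\pi$. Let $p^0$ be the library point for $(t,\gamma^\alpha)$, which is an anchor with $b=0$. Let $p^*$ be the regularized solved point for $(t,\gamma^\beta,x)$. Lemma 1(ii) gives $\mathbb ED(p^0,p^*)^2\le C\omega$.

Start from the source response and run successive passes with this anchor. The $j$th pass has $\theta=\theta_02^{-j}$ and a fixed large $\kappa$. Let $y^{(j)}$ be its output and $Z_j$ the value of $\Phi$ there. Let $y^{(0)}$ and $Z_0$ be the source response and feedback. By Lemma 4, the numbers

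$$
a_j=\mathbb E\big(\|Z_j-\Phi_{p^*}\|^2+\lambda\|y^{(j)}-y^*\|^2\big)
$$

satisfy $a_0\le C\omega$ and $a_j\le a_{j-1}/4+C2^{-j}\omega$. Hence $a_j\le C2^{-j}\omega$. Computing $Z_0,\dots,Z_j$ costs at most $C2^j/(\rho\lambda)$ queries.

*Step 2: the mean feedback.* Set $W_0=0$. For $j\ge1$, let $W_j$ be the sum over $i=1,\dots,j$ of the average of $2^{j-i}$ copies of $Z_i-Z_{i-1}$, all copies being independent. Put $W_\infty=\mathbb E\Phi_{p^*}-\bar\Phi^\alpha(t)$. Each average has variance at most $C2^{-j}\omega$, and the means telescope. Thus

$$
\mathbb E\|W_j-W_\infty\|^2\le C(j+1)2^{-j}\omega, \tag{5}
$$

and $W_j$ costs at most $Cj2^j/(\rho\lambda)$ queries.

*Step 3: the projection.* For $0\le j\le\infty$ put

$$
V_j=\Pi_{\mathcal X}\big(x-\bar\Phi^\alpha(t)-W_j\big)-x-\dot x^\alpha(t).
$$

Then $\|V_0\|^2\le C\omega$. By Lemma 1(ii), regularization changes the feedback by at most $C\varepsilon$, so $V_\infty$ is within $C\varepsilon$ of $H^\beta(t,x)-\dot x^\alpha(t)$.

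Draw a level $j\ge1$ with probability $2^{-j}$ and set

$$
V(t,x)=V_0+\mathbf 1_{\{j\le J\}}2^j(V_j-V_{j-1}).
$$

Then $\mathbb EV=\mathbb EV_J$, and (5) gives

$$
\mathbb E\|V\|^2\le CJ^2\omega,\qquad 
\|\mathbb EV-H^\beta(t,x)+\dot x^\alpha(t)\|^2\le C(J2^{-J}\omega+\varepsilon^2). \tag{6}
$$

The cost of $V$ is bounded by a function of its level. This function is at most $CJ2^J/(\rho\lambda)$ and has mean at most $CJ^2/(\rho\lambda)$.

*Step 4: time stepping.* Put $h=2^{-J}$ and $\hat e_0=x_0^\beta-x_0^\alpha$. With $s_k$ uniform on $[kh,(k+1)h]$ and fresh randomness at each step, define

$$
\hat e_{k+1}=\hat e_k+hV\big(s_k,x^\alpha(s_k)+\hat e_k\big).
$$

Let $u_k=\hat e_k-e(kh)$, so that $\omega\le C(\delta+\|u_k\|^2)$ at step $k$. Condition on the past. By (6) and the Lipschitz continuity of $H^\beta$ and $e$, the mean of $u_{k+1}-u_k$ has squared norm at most $Ch^2(\|u_k\|^2+Jh\delta+\varepsilon^2)$. Its variance is at most $Ch^2J^2(\delta+\|u_k\|^2)$. Since $J^2h\le2$ and $J^2h\delta\le\varepsilon^2$,

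$$
\mathbb E\|u_{k+1}\|^2\le(1+Ch)\,\mathbb E\|u_k\|^2+Ch\varepsilon^2 .
$$

Therefore $\hat x(t)=x^\alpha(t)+\hat e_{\lfloor t/h\rfloor}$ has mean square error at most $C\varepsilon^2$.

*Step 5: a deterministic budget.* Divide the cost bounds of the $2^J$ steps by $CJ2^J/(\rho\lambda)$. The results are independent variables in $[0,1]$ whose means sum to at most $CJ$. By Chernoff's bound, their sum exceeds a suitable multiple of $J$ with probability at most $2^{-J}$.

Draw the levels in advance, and on this event output $x^\alpha$ instead. This adds at most $C\delta2^{-J}\le C\varepsilon^2$ to the mean square error. The budget is

$$
CJ^22^J/(\rho\lambda)\le CJ^4\delta/(\rho\lambda\varepsilon^2).
$$

Finally, suppose that no library is available. Take $x^\alpha\equiv x_0^\beta$, set all other library entries to zero, and use unanchored passes. By boundedness, every estimate above holds with $\delta$ and $\rho$ replaced by $1$. ∎

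### 3.4. Refreshing the response

**Theorem 6.** *Under Assumption 1, the feedback along the monitored $L$-Lipschitz path can be computed to accuracy $\varepsilon$ with $C(\rho\lambda\varepsilon^2)^{-1}\log^4(1/\varepsilon)$ queries and no library.*

*Proof.* Compute $\hat x$ by the second part of Theorem 5. Choose $J$ with $\varepsilon^2/2<2^{-J}\le\varepsilon^2$, and put $t_k=k2^{-J}$ for $0\le k<2^J$. Let $p_k^*$ be the regularized solved point for $(t_k,\bar\gamma^\beta,\hat x(t_k))$. Since $x^\beta$ stays in $\mathcal X$, it is $L$-Lipschitz. Lemma 1(ii) thus gives

$$
\mathbb ED(p_i^*,p_j^*)^2\le C|i-j|\varepsilon^2. \tag{7}
$$

We construct anchors $(\hat p_k,g_k)$ such that

$$
\mathbb ED(\hat p_k,p_k^*)^2\le\varepsilon^2. \tag{8}
$$

All passes use a small constant $\theta$ and $\kappa=1/\theta$.

At $t_0=0$ the history is empty, and we take $g_0=0$. A pass started and anchored at the previous output multiplies the mean of $D(\cdot,p_0^*)^2$ by at most $C\theta\le1/2$. Hence $O(J)$ passes give (8) for $k=0$.

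For $k\ge1$, obtain $\hat p_k$ by one pass at $(t_k,\bar\gamma^\beta,\hat x(t_k))$, started and anchored at $(\hat p_{k-1},g_{k-1})$. Let $k^-$ be $k$ with its lowest nonzero binary digit deleted. Put $n_0=\lceil J/(\theta\rho\lambda)\rceil$ and $n_k=n_0(k-k^-)$. Using fresh uniform times $s_l\in[0,1]$, set

$$
g_k=g_{k^-}+\frac1{n_k}\sum_{l=1}^{n_k}\big(r_{\hat p_k}-r_{\hat p_{k^-}}\big)(s_l).
$$

Suppose that (8) holds for all indices below $k$. The error $b_{k-1}$ of $g_{k-1}$ is the sum of the sampling errors along the chain $k-1,(k-1)^-,\dots,0$. There are at most $J$ of these errors, and they are martingale differences. By (7) and (8), the one at index $i$ has second moment at most

$$
\frac{\mathbb ED(\hat p_i,\hat p_{i^-})^2}{\rho\,n_0(i-i^-)}\le\frac{C\varepsilon^2}{\rho n_0}.
$$

Thus $\mathbb E\|b_{k-1}\|^2\le C\theta\lambda\varepsilon^2$. Also $\mathbb ED(\hat p_{k-1},p_k^*)^2\le C\varepsilon^2$. Lemma 4 gives $\mathbb ED(\hat p_k,p_k^*)^2\le C\theta\varepsilon^2$, with $C$ independent of $k$ and $\theta$. This proves (8) when $\theta$ is small.

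Output $\hat\Phi(t)=\Phi_{\hat p_k}$, where $t_k$ is the last grid point not exceeding $t$. By (8) and Lemma 1(ii), the mean square error is at most $C\varepsilon^2$. The passes cost at most $C2^J/(\rho\lambda)$ queries. Since $\sum_k(k-k^-)=J2^{J-1}$, the updates of $g_k$ cost at most $CJ^22^J/(\rho\lambda)$. Adding the cost of $\hat x$ proves the theorem. ∎

**Remark 1.** The proof bounds the whole pseudometric $D$. When $\mu>0$, the computed responses therefore also satisfy $\mu\,\mathbb E\|\hat y(t)-y(t,\bar\gamma^\beta)\|^2\le C\varepsilon^2$.

## 4. Limits of Transfer Learning

The hard instances hide exponentially many independent estimation problems in nearly orthogonal directions. The source touches none of them. A small tilt of the feasible set, in the spirit of [1, Example 1], moves the target response into one of them.

Assume $\delta\ge C_0\varepsilon^2$, where $C_0=12800^2$. Replacing $\mu$ by $\max\{\mu,C_0\varepsilon^2\}$ shrinks both classes and changes $\lambda$ and $\rho$ only by absolute factors. We may therefore assume $\mu\ge C_0\varepsilon^2$. Set

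$$
a=\frac18\min\{1,\delta/\mu\}^{1/2},\qquad \tau=\frac{100\,\varepsilon\sqrt\mu}{a},\qquad
(q,\varsigma)=\begin{cases}(\max\{\delta,\mu\},\ \max\{\delta,\mu\})&\text{for }\mathcal C_\mu,\\ (\mu,\ 1)&\text{for }\mathcal M_\mu.\end{cases}
$$

Then $\tau\le\mu/16\le q/16$. The number $\delta'=64qa^2$ equals $\delta$ for $\mathcal C_\mu$ and $\min\{\delta,\mu\}$ for $\mathcal M_\mu$. Take $B=1$ for the state problem and $B=\lceil1/\delta'\rceil$ for the path problem. Substitution shows that, in all four cases, the lower bound in Theorem 3(ii) is within an absolute factor of

$$
\varsigma B/\tau^2. \tag{9}
$$

### 4.1. A hidden table

A *table* is a list $G_1,\dots,G_M$ of $k\times k$ matrices, where $k\ge B$. Its mean is denoted by $\bar G$. A table defines smooth maps $T_1,\dots,T_M$ of $(u,v)\in\mathbb R^k\times\mathbb R^k$ as follows.

*The class $\mathcal C_\mu$.* Here $k=B$, and $G_i$ is diagonal with entries $\sigma_{ib}\in\{-1,0,1\}$. Fix three smooth functions:

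- a convex function $h$ with $h=0$ on $(-\infty,1/4]$ and $h'=1$ on $[3/4,\infty)$;
- a cutoff $\chi$ with $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$;
- a convex function $\psi$ that vanishes on $[0,2]$, has bounded second derivative, and satisfies $\psi''(r)\ge1$ and $\psi'(r)\ge r$ on $[3,4]$.

Put

$$
f_i(u,v)=\chi(\|(u,v)\|)\sum_{b=1}^B|\sigma_{ib}|\,h(u_b+\sigma_{ib}v_b)+C_2\,\psi(\|(u,v)\|),\qquad T_i(u,v)=a\nabla f_i(u/a,v/a).
$$

At any point of the ball of radius $4$, at most $512$ indices satisfy $u_b+|v_b|>1/4$. Hence the first term of $f_i$ has a Hessian bounded by an absolute constant. Moreover, a value of $T_i$ depends on at most $512$ entries of the table, whose positions are determined by $i$ and the argument.

The Hessian of the first term is positive semidefinite outside the shell $3\le\|(u,v)\|\le4$. On that shell, the second term has Hessian at least $C_2I$. Thus $f_i$ is convex for a large absolute constant $C_2$.

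*The class $\mathcal M_\mu$.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[a,\infty)$, and satisfies $|r\chi'(r)|\le\mu/8$. Such a function exists because $\int_0^adr/r=\infty$. Put

$$
T_i(u,v)=\chi(\|(u,v)\|)\,\big(-G_i^\top v,\ G_iu\big).
$$

The Jacobian of $T_i$ is a skew-symmetric matrix of norm at most $\|G_i\|$ plus a matrix of norm at most $\mu\|G_i\|/8$.

Call a table *good* if $\|G_i\|\le4$ for all $i$ and $\|\bar G\|\le2\tau$. For $\mathcal C_\mu$ we also require $M^{-1}\sum_i|\sigma_{ib}|\le q$ for all $b$. The formulas above give two properties of good tables.

- **(T1)** Each $T_i$ vanishes on a ball about $0$ of radius $r_0\in(0,1)$, which depends only on $a$ and $\mu$. Its Jacobian is bounded by an absolute constant and has symmetric part at least $-\mu I/2$. For $\mathcal C_\mu$, the Jacobian is symmetric and positive semidefinite.
- **(T2)** Let $e_b$ be the $b$th unit vector, $b\le B$, and let $\|v\|\le a/4$. Then $M^{-1}\sum_iT_i(ae_b,v)=(u',a\bar Ge_b)$ with $\|u'\|\le qa$.

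**Lemma 7.** *There are $M$, $k$ and a distribution on good tables with the following property. If a randomized algorithm makes $N\le c\,\varsigma B/\tau^2$ adaptive evaluations of the maps $T_i$ and outputs vectors $\hat G_1,\dots,\hat G_B$, then*

$$
\frac1B\sum_{b=1}^B\mathbb E\|\hat G_b-\bar Ge_b\|^2\ge\frac{\tau^2}8 .
$$

*Proof.* We first draw a random matrix $\Theta$, then draw the $G_i$ independently with mean $\Theta$, and prove

$$
\frac1B\sum_{b=1}^B\mathbb E\|\hat G_b-\Theta e_b\|^2\ge\frac{\tau^2}4. \tag{10}
$$

By conditioning on its random seed, we may take the algorithm to be deterministic.

For $\mathcal C_\mu$, let $\Theta$ be diagonal with independent uniform entries $\pm\tau$. Given $\Theta$, let the $\sigma_{ib}$ be independent with

$$
\mathbb P(\sigma_{ib}=\pm1)=q/4\pm\Theta_{bb}/2 .
$$

Reversing the sign of $\Theta_{bb}$ changes the law of one entry by Kullback–Leibler divergence at most $5\tau^2/q$. The algorithm reads at most $512N$ entries. By the chain rule, the divergence between the two laws of the entries read, averaged over $\Theta$ and $b$, is at most $2560N\tau^2/(qB)$.

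For small $c$, Pinsker's inequality bounds the average total variation distance by $1/2$. The sign of $\Theta_{bb}$ is therefore guessed wrongly with average probability at least $1/4$. A wrong sign causes squared error at least $\tau^2$, which proves (10).

For $\mathcal M_\mu$, let the first $B$ columns of $\Theta$ have independent $\mathcal N(0,\tau^2/k)$ entries, and let the other columns vanish. Let the matrices $G_i-\Theta$ have independent $\mathcal N(0,1/k)$ entries. At each evaluation we reveal $G_iu$ and $G_i^\top v$, that is, $2k$ linear functionals of $G_i$.

Let $\Pi_i$ be the orthogonal projection, in the Frobenius inner product, onto the span of all functionals applied to $G_i$. Orthonormalizing the functionals in the order in which they are chosen shows that the likelihood of the answers is proportional to

$$
\prod_i\exp\big(-\tfrac k2\|\Pi_i(G_i-\Theta)\|_{\rm F}^2\big).
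$$

This remains true for adaptive queries, since each query is determined by earlier answers. The posterior law of the $Bk$ free entries of $\Theta$ is thus Gaussian, and its precision matrix has trace at most $Bk^2/\tau^2+2Nk^2$. By the arithmetic–harmonic mean inequality, its covariance has trace at least

$$
\frac{(Bk)^2}{Bk^2/\tau^2+2Nk^2}=\frac{B\tau^2}{1+2N\tau^2/B}.
$$

This proves (10) for $c\le1$.

It remains to pass to $\bar G$ and to good tables. In both cases $\mathbb E\|(\bar G-\Theta)e_b\|^4\le C/M^2$. The probability of a good table can be made arbitrarily close to $1$. For $\mathcal C_\mu$ this follows from the law of large numbers as $M\to\infty$. For $\mathcal M_\mu$, recall that a standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+s$ with probability at least $1-e^{-s^2/2}$ [21]. For fixed $M$ and $k\to\infty$, we therefore have, with probability tending to $1$,

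$$
\|\Theta\|\le3\tau/2,\qquad \max_i\|G_i-\Theta\|\le3,\qquad \|\bar G-\Theta\|\le3/\sqrt M .
$$

Project each $\hat G_b$ onto the ball of radius $2\tau$, which cannot increase the error on good tables. For $M\ge\tau^{-2}$, the loss $B^{-1}\sum_b\|\hat G_b-\bar Ge_b\|^2$ then has second moment at most $C\tau^4$. By (10), its mean is at least $\tau^2/5$ when $M$ is large. By the Cauchy–Schwarz inequality, the tables that are not good contribute an arbitrarily small multiple of $\tau^2$ to this mean. Conditioning on a good table proves the lemma. ∎

### 4.2. Embedding many tables in one DSVI

Fix $M$ and $k$ from Lemma 7, an integer $K>2/r_0^2$, and $\zeta=\min\{1/K,r_0\}$. For all large $d$ there are $\Gamma\ge e^{c'd}$ linear isometries $U_j:\mathbb R^{2k}\to\mathbb R^d$ such that

$$
\|U_j^\top U_{j'}\|\le\zeta\qquad(j\ne j'),
$$

where $c'>0$ does not depend on $d$. Indeed, for independent uniformly random isometries, an entry of $U_j^\top U_{j'}$ exceeds $\zeta/(2k)$ in absolute value with probability at most $2e^{-d\zeta^2/(8k^2)}$, and a union bound applies.

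For any $K$ indices, the block Gram matrix of the $U_j$ has norm at most $2$. The sum of $U_jU_j^\top$ over these indices is therefore at most $2I$. Call $j$ *active* at $w$ if $\|U_j^\top w\|\ge r_0$. It follows that fewer than $K$ indices are active at any $w$ with $\|w\|\le1$.

Take $\Gamma$ good tables, and let $T_i^j$ and $\bar G^j$ belong to the $j$th. Divide $[0,1/2]$ into $M$ equal intervals. Let $\phi_i$ be the tent function of height $4$ on the $i$th interval, so that $\int\phi_i=1/M$. For $y=(w,z)\in\mathbb R^d\times\mathbb R$ define

$$
R(s,y)=\Big(\sum_{i=1}^M\phi_i(s)\Big[\mu w+\sum_{j=1}^\Gamma U_jT_i^j(U_j^\top w)\Big],\ 0\Big),\qquad F(y)=(2\mu w,\ 1+2\mu z),
$$

$$
\Phi(t,y)=\vartheta(t)\sqrt\mu\,w,\qquad \mathcal X=\mathbb R^d .
$$

For the path problem, $\vartheta\equiv1$. For the state problem, $\vartheta$ is the tent function of height $1$ on $[5/8,7/8]$.

Next divide $[1/2,1]$ into $B$ equal intervals $I_b$. Let $\theta_b$ be the trapezoidal function that vanishes outside $I_b$ and equals $1$ on its middle half. Put

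$$
\xi_j=\delta\,U_j(e_1,0),\qquad \Xi=\{0,\xi_1,\dots,\xi_\Gamma\},\qquad E_{jb}=\{U_j(ae_b,v):v\in\mathbb R^k\}.
$$

The feasible sets are

$$
\mathcal Y(t,0)=\{(w,z):\|w\|\le2a,\ 0\le z\le\tfrac12\},
$$

$$
\mathcal Y(t,\xi_j)=\Big\{(w,z):\|w\|\le2a,\ \ 4qa\sum_b\theta_b(t)\operatorname{dist}(w,E_{jb})\le z\le\tfrac12\Big\}.
$$

The source law is concentrated on the constant path $0$, and the $j$th target law on the constant path $\xi_j$. These two paths are also the monitored pair. Both initial states are zero.

**Lemma 8.** *For an absolute constant $L_0$ and every $L\ge L_0$, these are instances at distance $\delta$ in the respective class. Their source library is identically zero. On the middle half of $I_b$, the response of the $j$th target is $(w_{jb},0)$, where*

$$
w_{jb}=U_j\Big(ae_b,\ -\frac a{3\mu}\bar G^je_b\Big). \tag{11}
$$

*Proof.* Only active indices contribute to the Jacobian of the bracket in $R$. By (T1) and the bound on $\sum U_jU_j^\top$, this Jacobian is bounded by an absolute constant and has positive semidefinite symmetric part. Since also $R(s,0)=0$, the map $R(s,\cdot)$ is bounded, Lipschitz and monotone on $\mathbb B$. Hence

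$$
\langle\Delta\Psi,\Delta y\rangle\ge2\mu\|\Delta y\|^2\ge\mu\|\Delta y\|^2+\|\Delta\Phi\|^2,
$$

which gives (A2). For $\mathcal C_\mu$, the Jacobians of $R$ and $F$ are bounded, symmetric and positive semidefinite. So are their averages along segments, and (A3) follows.

For $\|w\|\le2a$ we have $\operatorname{dist}(w,E_{jb})\le3a$. The lower bound on $z$ in $\mathcal Y(t,\xi_j)$ is therefore a convex function of $w$ with values in $[0,12qa^2]\subseteq[0,\delta'/4]$. Thus the feasible sets are nonempty, closed, convex subsets of $\mathbb B$, and any two are at Hausdorff distance at most $\delta'/4$.

Distinct points of $\Xi$ are at least $\delta\ge\delta'$ apart. Each $\theta_b$ is $8B$-Lipschitz, and $B\le2/\delta'$. So $\mathcal Y$ is Lipschitz with an absolute constant, and (A1) holds.

At $y=0$ the operator equals $(0,1)$. Hence $y=0$ is the unique source response, and all library entries vanish.

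Finally, let $t$ lie in the middle half of $I_b$. The second component in (11) has norm at most $2a\tau/(3\mu)\le a/4$, so $(w_{jb},0)$ is feasible. The other tables contribute nothing at this point, because $\zeta\le r_0$. By (T2),

$$
\Psi(w_{jb},0)=\big(U_j(3\mu ae_b+u',0),\ 1\big),\qquad \|3\mu ae_b+u'\|\le4qa .
$$

The first component is orthogonal to the directions of the affine space $E_{jb}$, which contains $w_{jb}$. For every feasible $(w,z)$ we obtain

$$
\big\langle\Psi(w_{jb},0),(w-w_{jb},z)\big\rangle\ge-4qa\operatorname{dist}(w,E_{jb})+z\ge0 .
$$

Thus $(w_{jb},0)$ is a solution, and it is unique by strong monotonicity. ∎

### 4.3. Arbitrary precomputation

**Theorem 9.** *The lower bounds in Theorem 3(ii) hold. They already hold for instances with deterministic constant paths and with $R(s,\cdot)$ monotone for every $s$. In the class $\mathcal C_\mu$, the maps $R(s,\cdot)$ and $F$ can be taken to be gradients of smooth convex functions.*

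*Proof.* Suppose that a scheme reaches accuracy $\varepsilon$ with $N\le c\,\varsigma B/\tau^2$ queries, where $c$ is the constant of Lemma 7. Draw the $\Gamma$ tables independently from the distribution in that lemma, and draw the target index $j$ uniformly. Give the scheme $j$ and all the data except the tables. Its precomputed string depends on the tables but not on $j$. Each query involves fewer than $K$ tables, determined by the query point, and needs at most one evaluation in each.

By (11), the feedback at the midpoint of $I_b$ in the path problem is $\sqrt\mu\,w_{jb}$. In the state problem, $x^\beta(1)=-\sqrt\mu\,w_{j1}/8$. In both cases the output yields estimates $\hat G_b$ with

$$
\frac1B\sum_b\mathbb E\|\hat G_b-\bar G^je_b\|^2\le\frac{576\,\mu\varepsilon^2}{a^2}<\frac{\tau^2}{16}. \tag{12}
$$

Project these estimates onto the ball of radius $2\tau$. Then (12) still holds, and the loss is always at most $16\tau^2$.

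We now remove the influence of the string. Let $\mathcal I$ consist of $j$ and $n_1-1$ other uniformly chosen indices, where $n_1=\lceil\sqrt\Gamma\rceil$. Given $j$, the set $\mathcal I$ is independent of the run of the scheme. The probability that the run involves a table in $\mathcal I\setminus\{j\}$ is therefore at most

$$
NKn_1/(\Gamma-1). \tag{13}
$$

Modify the scheme so that it stops and outputs zero just before this happens. The modified scheme makes at most $N$ evaluations in table $j$. Apart from these and its random seed, it uses only the side information

$$
\Sigma=(\mathcal I,\ j,\ \text{the string},\ \text{the tables outside }\mathcal I).
$$

Condition on $\mathcal I$ and on the tables outside it. The tables in $\mathcal I$ remain independent, so their mutual informations with the string sum to at most the entropy of the string. This entropy is at most $S+1$, where $S=S(3d+1)$. The index $j$ is uniform on $\mathcal I$ and independent of the tables. Hence the mutual information between table $j$ and $\Sigma$ is at most $(S+1)/n_1$. By Pinsker's inequality, their joint law is within total variation distance

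$$
\sqrt{(S+1)/n_1} \tag{14}
$$

of the product of its marginals.

Under the product law, $\Sigma$ is just an independent random seed, and Lemma 7 gives an expected loss of at least $\tau^2/8$. Now let $d\to\infty$. The numbers $N$ and $K$ stay fixed, while $\Gamma\ge e^{c'd}$ and $S=e^{o(d)}$. So (13) and (14) tend to zero. Since the loss is bounded, this contradicts (12).

Thus $N>c\,\varsigma B/\tau^2$, and (9) gives the stated bounds. The remaining assertions follow from the construction. ∎

## 5. Conclusion

Under Assumption 1, the online cost of transfer between history-dependent DSVIs is governed by two distances. Within a distance of order $\varepsilon^2$, the source solution can be reused unchanged. Between this distance and $\rho$, it reduces the cost of the target state by the factor $\delta/\rho$, up to logarithms. The radius $\rho$ is $1$ for cocoercive second stages and $\mu+\varepsilon^2$ for general monotone ones.

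For the feedback along a Lipschitz path and $\delta\ge C_0\varepsilon^2$, any polynomial saving in the worst case comes from reusing the target's own earlier responses. Precomputations of subexponential size change none of these orders.

Several questions remain open. We have not determined the exact logarithmic factors or the dependence on the horizon and on $L$. The transfer algorithm uses exact library entries and a coupling that can be sampled. The lower bounds use high dimension, moving feasible sets, and histories with no prescribed smoothness in time, so narrower classes, such as the least-squares stages of Example 1(b), may admit smaller bounds.
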